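\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[letterpaper,textheight=9in,textwidth=7in]{geometry}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}[Lemma]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Lemma]{Remark}
\newtheorem{Example}[Lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\sR}{\sigma_{\mathrm{R}}}
\newcommand{\sF}{\sigma_{\mathrm{FL}}}

\begin{document}
\begin{center}
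{\Large\bf Robust pointwise growth rates of constant-coefficient parabolic systems:\\[3pt] a minimax principle in any dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The pointwise growth rate separates convective from absolute instability. We determine this rate for strongly parabolic systems with constant coefficients in any space dimension, under a transversality condition that holds for all scalar equations and for generic systems. It is a minimax value of the Rayleigh quotient of the symbol, in which wave vectors and rank-one projections are deformed together into the complex domain. Without transversality, the same value is the upper limit of the growth rates of nearby systems. It is continuous and semialgebraic in the coefficients, and can be computed exactly when these are algebraic numbers. The classical prescription, which lowers the Fourier--Laplace contour until the dispersion relation pinches it, gives the correct rate for generic systems in dimensions one and two. In every higher dimension, it predicts absolute instability for an open set of pointwise stable systems with complex coefficients.
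\end{abstract}

\setlength{\parskip}{4pt}
\setlength{\parindent}{0pt}

\section{Introduction}

An unstable homogeneous state need not look unstable to an observer at rest. A localized disturbance may grow while it is swept away, and so decay in every fixed window. Such an instability is called convective, in contrast to an absolute instability, which grows in place. The distinction decides whether an open flow acts as an amplifier or as an oscillator \cite{HM}. Applied in moving frames, it yields the linear spreading speeds that govern pulled invasion fronts \cite{AHS,vS}. In both cases one needs the \emph{pointwise growth rate}, the exponential rate of the fundamental solution in a bounded region of space.

In one space dimension, this rate is found following Briggs and Bers \cite{Bers,Briggs}. One lowers the Fourier--Laplace contour until it is pinched between two roots of the dispersion relation. Holzer and Scheel \cite{HS} showed that pinched double roots give the correct rate generically, that they may overestimate it, and that the true rate is discontinuous in the coefficients. Scheel \cite{Scheel} then gave an iterative method that finds the relevant singularities without prior knowledge of their location. That work ends by pointing out the lack of comparable tools in several dimensions, and the difficulty of obtaining spreading speeds when the invasion is oscillatory. The obstacle in several dimensions is basic: spatial roots form a continuum, and there are no finite-dimensional stable and unstable subspaces to follow. We take up the problem for constant coefficients:
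\begin{center}
\emph{Given the symbol $P$ of a parabolic system on $\R^n$, what is its pointwise growth rate?}
\end{center}

The answer starts from the energy estimate, which bounds growth by the maximum of $\Re\langle P(\rmi k)v,v\rangle$ over real wave vectors $k$ and unit vectors $v$. This Rayleigh quotient is the restriction of the holomorphic function $\tr(\Pi P(\nu))$ of a complex wave vector $\nu$ and a rank-one projection $\Pi$. We deform the set of imaginary $\nu$ and orthogonal $\Pi$ as a contour, and minimize the maximum. Our first result is that the outcome \emph{equals} the pointwise growth rate of a strongly parabolic system, provided that eigenvalue crossings of $P$ are transversal. This is an explicit algebraic condition. It holds for every scalar equation and for almost every choice of the undifferentiated coefficient of a system. Nothing is assumed about the nondegeneracy, or even the existence, of saddle points.

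Our second result concerns all strongly parabolic constant-coefficient systems. The minimax value is a continuous semialgebraic function of the coefficients, and it is the upper limit of the growth rates of nearby systems. It therefore gives the exact threshold for pointwise stability that is robust under changes of the constant coefficients. When the coefficients are algebraic numbers, a finite algorithm computes it. For such transversal systems the algorithm also returns the linear spreading speeds, oscillatory or not. We do not claim that it is efficient.

Our third result explains why the projections are needed. Pinching of the Fourier--Laplace contour gives the right rate for scalar equations, and for generic systems when $n\leq2$. For each $n\geq3$ it gives the wrong sign on an open set of complex $2\times2$ systems. The discrepancy is thus no longer confined to degenerate systems, as it is in \cite{HS}.

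\paragraph{Outline.} In \S\ref{s:2} we define the two minimax values, state the main results, and discuss related methods. Both values are expressed through exponential integrals in \S\ref{s:3}, and compared with the fundamental solution in \S\ref{s:4}. Continuity and computability are proved in \S\ref{s:5}. We turn to double roots and the failure of pinching criteria in \S\ref{s:6}, and to open questions in \S\ref{s:7}.

\section{Pointwise growth rates from deformations of contours}\label{s:2}

\subsection{Parabolic systems and pointwise growth}

Fix $n,N,m\geq1$ and consider
\begin{equation}\label{e:pde}
u_t=P(\partial_x)u,\qquad x\in\R^n,\ u\in\C^N,\qquad P(\nu)=\sum_{|\alpha|\leq 2m}P_\alpha\nu^\alpha,\quad P_\alpha\in\C^{N\times N}.
\end{equation}
We assume throughout that the system is strongly parabolic: for some $b\in\R$ and $\delta>0$,
\begin{equation}\label{e:par}
\Re\langle P(\rmi k)v,v\rangle\leq \big(b-\delta\, w(k)\big)|v|^2,\qquad w(k)=1+|k|^{2m},\qquad k\in\R^n,\ v\in\C^N.
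\end{equation}
These symbols form an open, convex, semialgebraic subset $\mathcal P$ of a complex vector space, and $b,\delta$ can be chosen locally uniformly. We write
\[
M(\lambda,\nu)=\lambda-P(\nu),\qquad D=\det M,\qquad Z=\{D=0\}\subset\C^{1+n},\qquad Y=\C^{1+n}\setminus Z,
\]
so that $D=0$ is the dispersion relation. The fundamental solution is
\[
G(t,x)=(2\pi)^{-n}\int_{\R^n}\rme^{tP(\rmi k)+\rmi k\cdot x}\,\rmd k .
\]
In a frame moving with velocity $c\in\R^n$ the symbol is $P_c(\nu)=P(\nu)+c\cdot\nu$, with fundamental solution $G(t,x+ct)$. For a function $g$ of time, set $\gr(g)=\limsup_{t\to\infty}t^{-1}\log|g(t)|$.

\begin{Definition}[Pointwise growth rate]
The pointwise growth rate is $\sigma(P)=\gr\big(\sup_{|x|\leq1}|G(\cdot,x)|\big)\in[-\infty,\infty)$.
\end{Definition}

The system is pointwise stable if $\sigma<0$ and absolutely unstable if $\sigma>0$. The next statement, proved in \S\ref{s:4}, shows that neither the size of the window nor the upper limit matters.

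\begin{Proposition}[Existence of the rate]\label{p:rate}
For all $P\in\mathcal P$ and $r>0$,
\[
\sigma(P)=\lim_{t\to\infty}\frac1t\log\sup_{|x|\leq r}|G(t,x)|=\sup_\alpha\ \gr\big(\partial_x^\alpha G(\cdot,0)\big).
\]
For each $s>\sigma(P)$ there are $C,\kappa$ such that $|G(t,x)|\leq C\rme^{st+\kappa|x|}$ for $t\geq1$, $x\in\R^n$.
\end{Proposition}

\subsection{The Fourier--Laplace contour and the Rayleigh contour}

Chains are finite, smooth, singular chains, and homology has complex coefficients. Let $V$ be a complex manifold of dimension $\ell$, let $F$ be holomorphic on $V$, and put $V_s=\{\Re F<s\}$. Our contours $\Gamma_0\subset V$ are oriented real $\ell$-manifolds, parameterized by $k\in\R^n$ and a closed connected manifold, on which $\Re F\to-\infty$ as $|k|\to\infty$. We regard the truncation $\Gamma_0^\rho=\Gamma_0\cap\{|k|\leq\rho\}$ as a chain.

\begin{Definition}[Level of a contour]\label{d:level}
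A deformation $\Gamma\sim\Gamma_0$ is obtained by replacing some $\Gamma_0^\rho$ by a chain that differs from it by a boundary in $V$. The level of $\Gamma_0$ is $\inf_{\Gamma\sim\Gamma_0}\max_\Gamma\Re F$.
\end{Definition}

Call $\rho>0$ \emph{admissible} for $s$ if $\Re F<s$ on $\Gamma_0\cap\{|k|\geq\rho\}$. Two admissible truncations differ by a chain in $V_s$. Hence, for any admissible $\rho$,
\begin{equation}\label{e:hom}
\text{the level is less than }s\quad\Longleftrightarrow\quad[\Gamma_0^\rho]=0\ \text{ in }H_\ell(V,V_s).
\end{equation}

The first contour is the classical one. Since $|P(\rmi k)-b|\leq Cw(k)$, \eqref{e:par} gives $|P(\rmi k)-b+aw(k)|^2\leq(a^2-2a\delta+C^2)w(k)^2$ for $a>0$. Take $a$ large and $0<a'<a$ with $a'^2>a^2-2a\delta+C^2$, and set
\[
\mathcal C=\big\{\big(b-w(k)(a-a'\rme^{\rmi\theta}),\ \rmi k\big):\ \theta\in\R/2\pi\mathbb Z,\ k\in\R^n\big\}\subset Y .
\]
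For each $k$, the variable $\lambda$ encircles the spectrum of $P(\rmi k)$. On $\mathcal C$, $M^{-1}$ is bounded and $\Re\lambda\leq b-(a-a')w(k)$. Up to normalization, $G$ is the integral of $\rme^{\lambda t+\nu\cdot x}M^{-1}$ over $\mathcal C$. The \emph{Fourier--Laplace level} $\sF(P)$ is the level of $\mathcal C$ for $V=Y$, $F=\lambda$. It is the height at which $Z$ traps the contour. By Corollary \ref{c:levels} below, it does not depend on $a,a',b$.

The second contour uses the smooth affine variety of rank-one projections, of dimension $2N-2$,
\[
\mathcal R=\{\Pi\in\C^{N\times N}:\ \Pi^2=\Pi,\ \tr\Pi=1\},\qquad \mathcal R_0=\{\Pi\in\mathcal R:\ \Pi=\Pi^*\}\cong\mathbb{CP}^{N-1}.
\]
Take $V=X:=\C^n\times\mathcal R$ and $F=F_P:=\tr(\Pi P(\nu))$. For $\Pi=vv^*\in\mathcal R_0$ we have $F_P=\langle P(\nu)v,v\rangle$. The \emph{Rayleigh level} is
\begin{equation}\label{e:minimax}
\sR(P)=\inf_{\Gamma\,\sim\,\rmi\R^n\times\mathcal R_0}\ \max_{(\nu,\Pi)\in\Gamma}\ \Re\tr\big(\Pi P(\nu)\big).
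\end{equation}
Here neither the manifold nor the class of contours depends on $P$, and there is no singular set to avoid.

\begin{Example}[Weights and symmetrizers]
Let $\eta(k)\in\R^n$ and positive definite matrices $T(k)$ be smooth, and equal to $0$ and $\mathrm{id}$ for large $k$. The map $(\rmi k,\Pi)\mapsto(\eta+\rmi k,T^{-1}\Pi T)$ defines a deformation. Its height is the supremum of $\Re\langle TP(\eta+\rmi k)T^{-1}v,v\rangle$ over $k$ and $|v|=1$. Thus \eqref{e:minimax} includes energy estimates with exponential weights and symmetrizers that depend on the wave vector. For $n=N=1$, it is the height of the lowest mountain pass of $\Re P$ between $-\rmi\infty$ and $\rmi\infty$.
\end{Example}

\subsection{Transversality and the minimax principle}

\begin{Definition}[Transversal and regular symbols]
The symbol $P$ is transversal if, at every point of $Z$, the $n+1$ maps $\ker M\to\C^N/\operatorname{ran}M$ induced by $\mathrm{id},\partial_{\nu_1}P,\ldots,\partial_{\nu_n}P$ span the space of all linear maps between these spaces. It is regular if $D$ and $\nabla_{\lambda,\nu}D$ have no common zero in $\C^{1+n}$.
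\end{Definition}

The matrices $AM+MA'$ are precisely those that send $\ker M$ into $\operatorname{ran}M$, and they form the tangent space at $M$ to the manifold of matrices of the same rank. So $P$ is transversal if and only if the map $M$ is transversal to all these manifolds, that is, if and only if
\begin{equation}\label{e:T}
\mathcal T(\lambda,\nu):\ \C^{1+n}\times\C^{N\times N}\times\C^{N\times N}\to\C^{N\times N},\qquad(\xi,A,A')\mapsto \xi\cdot\nabla_{\lambda,\nu}M+AM+MA'
\end{equation}
is onto for all $(\lambda,\nu)$.

\begin{Lemma}[Genericity]\label{l:gen}
Scalar symbols are regular, and regular symbols are transversal. For $n\leq2$, transversal symbols are regular. Both properties pass from $P$ to $P_c$. For any $P$, the symbol $P+B$ is transversal for all constant matrices $B$ outside a proper algebraic subset of $\C^{N\times N}$, hence for almost all real $B$.
\end{Lemma}
\begin{proof}
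For $N=1$ we have $\partial_\lambda D=1$. In general $\nabla D=\tr(\operatorname{adj}M\,\nabla M)$. This vanishes if $\dim\ker M\geq2$. If $\dim\ker M=1$, it is nonzero exactly when one of the induced maps is nonzero. Transversality forces $(\dim\ker M)^2\leq n+1$, which gives the converse for $n\leq2$. A change of frame is the linear substitution $\lambda\mapsto\lambda-c\cdot\nu$ in $M$. Finally, $(\lambda,\nu,B)\mapsto\lambda-P(\nu)-B$ is a submersion, so the exceptional $B$ form a null set by parametric transversality. This set is the projection of an algebraic set, hence constructible, and so its Zariski closure is proper.
\end{proof}

\begin{Theorem}[Minimax principle]\label{t:1}
Every $P\in\mathcal P$ satisfies $\sigma(P)\leq\sR(P)\leq\sF(P)$. If $P$ is transversal, then
\[
\sigma(P)=\sR(P).
\]
If $P$ is regular, all three numbers agree.
\end{Theorem}

\begin{Theorem}[Robustness and computability]\label{t:2}
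\leavevmode
\begin{enumerate}
\item[(i)] The function $\sR$ is finite, continuous, plurisubharmonic, and semialgebraic on $\mathcal P$.
\item[(ii)] For every $P\in\mathcal P$, transversal or not,
\[
\sR(P)=\limsup_{P'\to P}\sigma(P')=\limsup_{B\to0,\ B\in\R^{N\times N}}\sigma(P+B).
\]
\item[(iii)] There is an algorithm that, given $n,N,m$, describes the graph of $\sR$ by polynomial equations and inequalities with rational coefficients. If the coefficients of $P$ are algebraic numbers, then $\sR(P)$ is an algebraic number that can be computed exactly.
\end{enumerate}
\end{Theorem}

\begin{Corollary}[Spreading speeds]\label{c:spread}
Let $P\in\mathcal P$ be transversal. For every $c\in\R^n$,
\[
\lim_{t\to\infty}\frac1t\log\sup_{|x-ct|\leq1}|G(t,x)|=\sR(P_c).
\]
The set of unstable frames $\mathcal S=\{c:\sigma(P_c)>0\}$ is open, bounded, and semialgebraic. If the coefficients of $P$ are algebraic, then $\mathcal S$ can be computed exactly. So can the spreading speed $\sup\{\tau:\tau e\in\mathcal S\}$, for any algebraic unit vector $e$ such that $\R e$ meets $\mathcal S$.
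\end{Corollary}

\begin{Example}[Counter-propagating waves]
The symbol $P=\operatorname{diag}(\nu^2+\nu,\nu^2-\nu)$, $n=1$, has $\sigma=-1/4$, and an arbitrarily weak coupling raises the rate to $0$; see \cite{HS}. It is not transversal at $\lambda=\nu=0$. The undeformed Rayleigh contour has height $0$, so $\sR=0$ by Theorem \ref{t:2}(ii). Transversality therefore cannot be dropped from Theorem \ref{t:1}.
\end{Example}

\subsection{Saddle points, thimbles, and periods}

Brevdo \cite{Brevdo} extended the criterion of Briggs to two unbounded directions by tracking collisions of roots in one variable after the other. Morinaga and Yamada \cite{MY} work in any dimension and decompose the contour into steepest descent manifolds, or thimbles, on $Z$. They assume that $P$ is regular and that the saddles are nondegenerate. Both approaches look for double roots at finite wave vectors. We show in \S\ref{s:6} that such roots need not exist, and that regularity can fail on open sets of systems when $n\geq3$.

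Minimax contours for scalar phases go back to Fedoryuk \cite{Fed}. Pham \cite{Pham} justified the decomposition into thimbles in the absence of critical points at infinity. See \cite{BMP1} for the analogous theory for generating functions, and \cite{AFH} for recent work on the selection of saddles. The idea that the vanishing of enough integrals forces a cycle to vanish is due to Atiyah, Bott, and G{\aa}rding \cite{ABG}, in the theory of lacunas. For exponential integrals it is embodied in the period pairing of Hien \cite{Hien}. The results of \S\ref{s:3}, which we prove directly, and the scalar case of Theorem \ref{t:1} are close to this circle of ideas. To our knowledge, the formula \eqref{e:minimax} for systems, its continuity, and its robust separation from $\sF$ are new.

\section{Exponential integrals and the level of a contour}\label{s:3}

A low contour makes all integrals small. In this section we prove the converse. Let $V\subset\C^q$ be a smooth closed algebraic subvariety of pure dimension $\ell\geq1$, let $F$ be a polynomial, and let $\Omega$ be a nowhere vanishing holomorphic $\ell$-form on $V$. Fix an $\ell$-chain $\Gamma$ with $\partial\Gamma\subset V_{s_0}$. For $f$ holomorphic on $V$, set
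\[
\Phi_f(t)=\int_\Gamma\rme^{tF}f\,\Omega,\qquad\widehat\Phi_f(z)=\int_\Gamma\frac{f\,\Omega}{z-F}.
\]
The second function is holomorphic for $|z|>L:=\max_\Gamma|F|$, and is the Laplace transform of the first for $\Re z>L$. By \cite[Cor.~5.1]{Verdier}, there is a finite set $\Lambda\subset\C$ such that $F:V\to\C$ is a locally trivial topological fibration over $\C\setminus\Lambda$. Any finite set with this property can be used below. A similar use of this fibration appears in \cite{DvdK}.

\subsection{Analytic continuation and uniform bounds}

\begin{Lemma}[Continuation]\label{l:cont}
The function $\widehat\Phi_f$ continues analytically along every path in $U=\{\Re z>s_0\}\setminus\Lambda$ that starts in $\Re z>L$. Near the end point, the continuation is $\int_{\Gamma'}f\,\Omega/(z-F)$ for a chain $\Gamma'$ that avoids $F^{-1}(z)$ and does not depend on $f$.
\end{Lemma}
\begin{proof}
Cover the path by finitely many discs $O$, each relatively compact in a disc $O'$ such that $\overline{O'}\subset U$ and $F$ is trivial over $\overline{O'}$. Suppose that the germ at $z_0\in O$ is represented by a chain $\Gamma'$ that avoids $F^{-1}(z_0)$ and has boundary $\partial\Gamma$. Lift the radial retraction of $\overline{O'}\setminus\{z_0\}$ onto $\partial O'$ by the trivialization. This deforms $V\setminus F^{-1}(z_0)$ onto $V\setminus F^{-1}(O')$ and fixes $\partial\Gamma$. After smoothing, we obtain a chain $\Gamma''$ that avoids $F^{-1}(\overline O)$, such that $\Gamma'-\Gamma''$ bounds a chain in $V\setminus F^{-1}(z_0)$. By compactness, that chain also avoids $F^{-1}(z)$ for $z$ near $z_0$. Holomorphic $\ell$-forms are closed, so the integral over $\Gamma''$ continues the germ to $O$.
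\end{proof}

\begin{Proposition}[Uniform bounds]\label{p:unif}
\leavevmode
\begin{enumerate}
\item[(i)] If $\gr(\Phi_f)>s_0$, then $\gr(\Phi_f)\in\Re\Lambda$.
\item[(ii)] Given $s_0\leq s<s'$, there are $C$ and a compact set $K\subset V$ such that every holomorphic $f$ with $\gr(\Phi_f)\leq s$ satisfies
\begin{equation}\label{e:unif}
|\Phi_f(t)|\leq C\rme^{s't}\sup_K|f|,\qquad t\geq0.
\end{equation}
\end{enumerate}
\end{Proposition}
\begin{proof}
Suppose that $\widehat\Phi_f$ extends holomorphically to $\Re z>s$. For $s'>s$ and $L'>\max(L,|s'|)$, Cauchy's formula gives
\begin{equation}\label{e:rect}
\Phi_f(t)=\frac1{2\pi\rmi}\oint_{\partial Q}\rme^{tz}\widehat\Phi_f(z)\,\rmd z,\qquad Q=[-L',s']+\rmi[-L',L'].
\end{equation}
Such an extension exists when $\gr(\Phi_f)\leq s$, by convergence of the Laplace transform.

For (ii), decrease $s'$ so that $s'\notin\Re\Lambda$. On three sides of $Q$ we have $|z|\geq L'$, so $|\widehat\Phi_f|\leq C\sup_\Gamma|f|$. The fourth side is a compact subset of the connected set $\{\Re z>s\}\setminus\Lambda$. By Lemma \ref{l:cont}, $\widehat\Phi_f$ is represented there by finitely many chains that do not depend on $f$. Let $K$ be the union of their supports and that of $\Gamma$.

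For (i), suppose that $s=\gr(\Phi_f)>s_0$ is not in $\Re\Lambda$. Some strip $|\Re z-s|<2\eps$ then lies in $U$. By Lemma \ref{l:cont} and the monodromy theorem, $\widehat\Phi_f$ extends to $\Re z>s-2\eps$. Now \eqref{e:rect} gives $\gr(\Phi_f)\leq s-\eps$, a contradiction.
\end{proof}

\subsection{Small integrals force a low contour}

We use three standard facts \cite[Ch.~V, VII]{Hor}. Holomorphic functions on $V$ extend to entire functions on $\C^q$, and so are locally uniform limits of polynomials. On a Stein manifold, every smooth $\bar\partial$-closed $(p,1)$-form is $\bar\partial$ of a smooth $(p,0)$-form. On a Stein manifold, holomorphic forms compute de Rham cohomology. Both $V$ and the sets $V_s$ are Stein.

\begin{Proposition}[Existence of deformations]\label{p:def}
Let $s\geq s_0$, and suppose that $\gr(\Phi_f)\leq s$ for every polynomial $f$. Then $[\Gamma]=0$ in $H_\ell(V,V_{s'})$ for every $s'>s$.
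\end{Proposition}
\begin{proof}
Choose $s<s_1<s_2<s_3<s_4<s'$. By Proposition \ref{p:unif}(ii) and density of polynomials, there are $C$ and $K$ with
\begin{equation}\label{e:all}
|\Phi_f(t)|\leq C\rme^{s_1t}\sup_K|f|\qquad\text{for all holomorphic }f\text{ and all }t\geq0.
\end{equation}
Suppose that $[\Gamma]\neq0$. By the five lemma, holomorphic forms also compute the cohomology of the pair $(V,V_{s'})$. So there are a holomorphic $\ell$-form $\omega$ on $V$ and a holomorphic $(\ell-1)$-form $\psi$ on $V_{s'}$ with
\[
\rmd\psi=\omega\ \text{ on }V_{s'},\qquad\int_\Gamma\omega-\int_{\partial\Gamma}\psi=1 .
\]
We cut off $\psi$ and correct the result to a holomorphic form on $V$. Let $\chi$ be a smooth function of $\Re F$, equal to $1$ for $\Re F\leq s_3$ and to $0$ for $\Re F\geq s_4$. For $j\in\mathbb N$, the form $g_j=\rme^{-jF}\bar\partial(\chi\psi)$ is smooth on $V$, $\bar\partial$-closed, and supported in $\Re F\geq s_3$. Hence $\rme^{js_2}g_j\to0$ in $C^\infty(V)$. The operator $\bar\partial$ maps the Fr\'echet space of smooth $(\ell-1,0)$-forms onto that of closed $(\ell-1,1)$-forms. By the open mapping theorem there are $v_j$ with
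\[
\bar\partial v_j=g_j,\qquad\rme^{js_2}v_j\to0\ \text{ in }C^\infty(V).
\]
Then $\beta_j=\chi\psi-\rme^{jF}v_j$ is holomorphic on $V$. Define holomorphic functions $f_j$ by
\[
f_j\,\Omega=\rme^{-jF}(\omega-\rmd\beta_j)=\rme^{-jF}\big(\omega-\rmd(\chi\psi)\big)+j\,\rmd F\wedge v_j+\rmd v_j .
\]
The first term on the right is supported in $\Re F\geq s_3$, so $\sup_K|f_j|=\rmO(j\rme^{-js_2})$. By \eqref{e:all}, $\Phi_{f_j}(j)\to0$. On the other hand, $\chi=1$ and $\Re F<s_2$ on $\partial\Gamma$, so Stokes' theorem gives
\[
\Phi_{f_j}(j)=\int_\Gamma\omega-\int_{\partial\Gamma}\beta_j=1+\int_{\partial\Gamma}\rme^{jF}v_j\to1 .
\]
This is a contradiction.
\end{proof}

We apply this to the two contours of \S\ref{s:2}. For a polynomial $f$ on $X$, for $g\in\C[\lambda,\nu,1/D]$, and for $t>0$, set
\begin{align*}
J_f(t)&=(2\pi)^{-n}\int_{\R^n}\int_{\mathcal R_0}f(\rmi k,\Pi)\,\rme^{t\tr(\Pi P(\rmi k))}\,\rmd\Pi\,\rmd k,\\
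I_g(t)&=(2\pi)^{-n}\int_{\R^n}\frac1{2\pi\rmi}\oint g(\lambda,\rmi k)\,\rme^{\lambda t}\,\rmd\lambda\,\rmd k .
\end{align*}
Here $\rmd\Pi$ is the unitarily invariant probability measure, and $\lambda$ encircles the spectrum of $P(\rmi k)$.

\begin{Corollary}[Levels as growth rates]\label{c:levels}
For $P\in\mathcal P$, we have $\sR(P)=\sup_f\gr(J_f)$ and $\sF(P)=\sup_g\gr(I_g)$.
\end{Corollary}
\begin{proof}
The two-form $\tr(\Pi\,\rmd\Pi\wedge\rmd\Pi)$ is invariant under conjugation. It is nondegenerate on $\mathcal R$ and on $\mathcal R_0$, as one checks at $\Pi=\operatorname{diag}(1,0,\ldots,0)$. Let $\Omega$ be the product of its $(N-1)$st power with $\rmd\nu_1\wedge\dots\wedge\rmd\nu_n$. Up to a constant, $J_f$ is the integral of $\rme^{tF_P}f\,\Omega$ over the Rayleigh contour. Similarly, $(\lambda,\nu,1/D)$ embeds $Y$ as a closed subvariety whose polynomials form $\C[\lambda,\nu,1/D]$. With $\Omega$ a constant multiple of $\rmd\lambda\wedge\rmd\nu_1\wedge\dots\wedge\rmd\nu_n$, the function $I_g$ is the integral of $\rme^{\lambda t}g\,\Omega$ over $\mathcal C$.

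On both contours the amplitudes grow polynomially in $k$, and $\Re F\leq b-\delta' w(k)$ for some $\delta'>0$. If $\rho$ is admissible for $s$, the part $|k|\geq\rho$ therefore contributes $\rmO(\rme^{st})$ for $t\geq1$. If the level is less than $s$, Stokes' theorem shows that all rates are at most $s$. Conversely, if all rates are at most $s$, Proposition \ref{p:def} applies to the truncated contour with $s_0=s$. By \eqref{e:hom}, the level is at most $s$.
\end{proof}

\section{From the Rayleigh quotient to the fundamental solution}\label{s:4}

The levels involve all amplitudes $f$ or $g$, whereas the fundamental solution involves only the entries of $M^{-1}$,
\begin{equation}\label{e:GI}
\partial_x^\alpha G(t,0)=I_{\nu^\alpha M^{-1}}(t).
\end{equation}
We need to find out which amplitudes these entries control. The inner integral in $I_g$ is the restriction of an entire function of $\nu$, and it decays rapidly on $\rmi\R^n$ together with its derivatives. Integration by parts and Cauchy's theorem give
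\begin{equation}\label{e:ibp}
I_{\partial_\lambda g}=-tI_g,\qquad I_{\partial_{\nu_j}g}=0,\qquad I_{\lambda g}=\partial_tI_g,\qquad I_p=0\ \text{ for }p\in\C[\lambda,\nu].
\end{equation}

\subsection{Existence of the growth rate}

\begin{proof}[Proof of Proposition \ref{p:rate}]
Let $\sigma_0=\sup_\alpha\gr(\partial^\alpha_xG(\cdot,0))$, and take $\sigma_0<s_0<s$. Truncate $\mathcal C$ at a radius admissible for $s_0$. The discarded part contributes $\rmO(\rme^{s_0t})$ to $G(t,x)$, uniformly in $x\in\R^n$. By \eqref{e:GI}, Proposition \ref{p:unif}(ii) applies to the entries of $p(\nu)M^{-1}$ for all polynomials $p$, with the same $C$ and $K$. Let $p$ run through the Taylor polynomials of $\rme^{\nu\cdot x}$. In the limit, $|G(t,x)|\leq C\rme^{st+\kappa|x|}$.

It remains to bound the lower limit from below by $\sigma_0$, and we may assume $\sigma_0>-\infty$. Let $W$ be the $\C(t)$-span of the entries of all $\partial_x^\alpha G(t,0)$, viewed as germs at $t=+\infty$. It is closed under $\partial_t$ by \eqref{e:pde}. We claim that it is finite-dimensional. Over any field $\mathbb K$ of characteristic zero, $\mathbb K[\lambda,\nu,1/D]$ is a holonomic module over the Weyl algebra. Moreover, the quotient of a holonomic module by the sum of the ranges of all partial derivatives is finite-dimensional \cite[Ch.~1]{Bjork}. Take $\mathbb K=\C(t)$ and replace $\partial_\lambda$ by $\partial_\lambda+t$, which preserves holonomicity. By \eqref{e:ibp}, the map $g\mapsto I_g$ factors through the quotient. This proves the claim.

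Choose a basis of $W$ among the entries, and collect it in a vector $y(t)$. Then $\gr(y)=\sigma_0$, and $y'=A(t)y$ with $A$ rational. By the Hukuhara--Turrittin theorem \cite[\S19]{Wasow}, this system has, for large real $t$, a fundamental matrix $H(t)\operatorname{diag}(\rme^{Q_i(t)})$. Here $H$ and $H^{-1}$ are polynomially bounded, and the $Q_i$ are polynomials in a root of $t$. Up to $\rmO(\log t)$, $\log|y|$ is therefore the maximum of some of the $\Re Q_i$. So $t^{-1}\log|y(t)|$ has a limit, which must be $\sigma_0$.

Let $j_0$ bound the order of the derivatives that occur in $y$. For $j>j_0$, interpolation on the ball $|x|\leq r$ gives
\[
|y(t)|\leq C_j\,\|G(t,\cdot)\|_{C^0}^{1-j_0/j}\,\|G(t,\cdot)\|_{C^j}^{j_0/j}.
\]
By \eqref{e:par}, $\|G(t,\cdot)\|_{C^j}\leq C_j\rme^{bt}$ for $t\geq1$. Take logarithms, divide by $t$, and let first $t$ and then $j$ tend to infinity.
\end{proof}

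\subsection{The amplitudes seen by the Rayleigh contour}

For any matrix $A$ and $t>0$, with $\lambda$ encircling the spectrum of $A$,
\begin{equation}\label{e:HG}
\frac1{2\pi\rmi}\oint\frac{\rme^{\lambda t}\,\rmd\lambda}{\det(\lambda-A)}=\frac{t^{N-1}}{(N-1)!}\int_{\mathcal R_0}\rme^{t\tr(\Pi A)}\,\rmd\Pi .
\end{equation}
Indeed, the diagonal of $\Pi\in\mathcal R_0$ is uniformly distributed on the standard simplex. For real diagonal $A$, \eqref{e:HG} is thus the Hermite--Genocchi formula for the divided difference of $\lambda\mapsto\rme^{\lambda t}$. It extends to Hermitian $A$ by unitary invariance, and to all $A$ because both sides are entire.

Write $\partial_E$ for the derivative of a function of a matrix in the direction $E$. Differentiate \eqref{e:HG} in directions $E_1,\ldots,E_j$, where $j\geq0$. Then set $A=P(\rmi k)$ and integrate against $(\rmi k)^\alpha$. This gives
\begin{equation}\label{e:IJ}
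I_{\nu^\alpha h(M)}=\frac{(-1)^jt^{N-1+j}}{(N-1)!}\,J_f,\qquad h=\partial_{E_1}\cdots\partial_{E_j}\frac1{\det},\qquad f=\nu^\alpha\prod_{i=1}^j\tr(\Pi E_i).
\end{equation}
These $f$ span the polynomials on $X$. By Corollary \ref{c:levels},
\begin{equation}\label{e:sR}
\sR(P)=\sup\big\{\gr(I_{\nu^\alpha h(M)}):\ \alpha\in\mathbb N_0^n,\ h\text{ a derivative of }1/\det\text{ of order}\geq0\big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:1}]
\emph{The inequalities.} The bound $\sR\leq\sF$ follows from \eqref{e:sR} and Corollary \ref{c:levels}. The entries of $\nu^\alpha M^{-1}$ are linear combinations of functions $\lambda^i\nu^\beta/D$, and $I_{\lambda^i\nu^\beta/D}=\partial_t^iI_{\nu^\beta/D}$. By \eqref{e:IJ} and $\partial_tJ_f=J_{F_Pf}$, these integrals have rates at most $\sR$. Proposition \ref{p:rate} gives $\sigma\leq\sR$.

For the equalities, introduce the set of amplitudes controlled by $G$,
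\[
\mathcal F=\big\{g\in\C[\lambda,\nu,1/D]:\ \gr(I_{pg})\leq\sigma(P)\text{ for all }p\in\C[\lambda,\nu]\big\}.
\]
It is a module over $\C[\lambda,\nu]$. By \eqref{e:ibp} and the product rule, it contains the polynomials and is closed under $\partial_\lambda$ and $\partial_{\nu_j}$. Since $\lambda^iM^{-1}-P^iM^{-1}$ is a polynomial, \eqref{e:GI} and Proposition \ref{p:rate} show that it contains the entries of $M^{-1}$.

\emph{Transversal symbols.} For $j\geq1$, let $\mathcal D_j$ be the span of the derivatives of order exactly $j$ of $\log\det$. This is a finite-dimensional space of rational functions of a matrix. We show by induction that
\begin{equation}\label{e:ind}
h(M)\in\mathcal F\qquad\text{for all }h\in\mathcal D_j .
\end{equation}
For $j=1$ this holds because $\partial_E\log\det S=\tr(S^{-1}E)$.

For constant matrices $A,A'$, let $\mathcal L_{A,A'}$ be the derivative along the linear vector field $S\mapsto AS+SA'$. The function $\mathcal L_{A,A'}\log\det=\tr A+\tr A'$ is constant, and $[\mathcal L_{A,A'},\partial_E]=-\partial_{AE+EA'}$. Hence $\mathcal L_{A,A'}$ maps each $\mathcal D_j$ into itself.

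The map $\mathcal T$ in \eqref{e:T} depends polynomially on $(\lambda,\nu)$ and is onto everywhere. By the Nullstellensatz its maximal minors generate the unit ideal, and Cramer's rule yields a polynomial right inverse. Every constant matrix $E$ can thus be written as
\[
E=\xi\cdot\nabla_{\lambda,\nu}M+AM+MA',\qquad\xi,A,A'\text{ polynomial in }(\lambda,\nu).
\]
For $h\in\mathcal D_j$, the chain rule gives, at each point $(\lambda,\nu)$,
\[
(\partial_Eh)(M)=\xi\cdot\nabla_{\lambda,\nu}\big(h(M)\big)+(\mathcal L_{A,A'}h)(M).
\]
The last term is linear in the entries of $A,A'$. It is therefore a combination, with polynomial coefficients, of functions $\tilde h(M)$ with $\tilde h\in\mathcal D_j$. If \eqref{e:ind} holds for $j$, both terms lie in $\mathcal F$, and so it holds for $j+1$.

Cayley's identity \cite{CSS} states that
\[
\det\big(\partial/\partial S_{ab}\big)\,(\det S)^z=z(z+1)\cdots(z+N-1)\,(\det S)^{z-1}.
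\]
Differentiating at $z=0$ shows that $1/\det\in\mathcal D_N$. So $h(M)\in\mathcal F$ for every derivative $h$ of $1/\det$, and \eqref{e:sR} gives $\sR\leq\sigma$.

\emph{Regular symbols.} By the Nullstellensatz, $1=pD+\xi\cdot\nabla D$ with polynomial $p,\xi$. The components of $\nabla D/D=\tr(M^{-1}\nabla M)$ lie in $\mathcal F$, and hence so does $1/D$. The identity $D^{-j-1}=pD^{-j}-j^{-1}\xi\cdot\nabla D^{-j}$ then yields all negative powers of $D$. Thus $\mathcal F=\C[\lambda,\nu,1/D]$, and Corollary \ref{c:levels} gives $\sF\leq\sigma$.
\end{proof}

\section{Continuity and exact computation}\label{s:5}

Nearly optimal contours may leave every compact set as $P$ varies, so continuity of $\sR$ does not follow from a compactness argument. We obtain it by combining two properties, neither of which suffices alone. In this section $\Gamma_0=\rmi\R^n\times\mathcal R_0$.

\subsection{Semialgebraic dependence}

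We use the following results for semialgebraic sets, valid over any real closed field \cite[Ch.~5]{BPR}, \cite[Ch.~9]{BCR}. By Hardt's theorem, the base of a semialgebraic family of sets, with finitely many marked subsets, has a finite semialgebraic partition over whose pieces the family is semialgebraically trivial. By the triangulation theorem, a semialgebraic set is semialgebraically homeomorphic to a union of open simplices of a finite complex, compatibly with marked subsets.

\begin{Lemma}\label{l:semi}
The set $\{(P,s):\sR(P)<s\}$ is semialgebraic, and a description of it can be computed from $n,N,m$.
\end{Lemma}
\begin{proof}
The triples $(P,s,\rho)$ with $P\in\mathcal P$ and $\rho$ admissible for $s$ form a semialgebraic set. Over it, consider $X$ with the marked subsets $X_s=\{\Re F_P<s\}$, $\Gamma_0^\rho$, and $\partial\Gamma_0^\rho$. The truncation $\Gamma_0^\rho$ is a compact, connected, oriented manifold with boundary. By \eqref{e:hom}, we have $\sR(P)<s$ exactly when the map
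\begin{equation}\label{e:map}
\C\cong H_\ell(\Gamma_0^\rho,\partial\Gamma_0^\rho)\to H_\ell(X,X_s),\qquad\ell=n+2N-2,
\end{equation}
vanishes. This is a topological property of the marked space, so it is constant on each piece of a Hardt partition. The set in question is the projection of a union of pieces.

All the data are defined over $\mathbb Q$, and the algorithm is as follows.
\begin{enumerate}
\item Compute a Hardt partition and an algebraic sample point in each piece.
\item Triangulate the marked space at each sample point, and evaluate \eqref{e:map} by simplicial homology.
\item Take the union of the pieces on which \eqref{e:map} vanishes, and eliminate $\rho$.
\end{enumerate}
The constructions in \cite{BPR} are effective. For termination alone, one may also enumerate all candidate partitions, trivializations, and triangulations over the real algebraic numbers, and test each with Tarski's decision procedure. Algebraic constants in the output are removed by quantifier elimination.
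\end{proof}

\subsection{Plurisubharmonicity and continuity}

\begin{Lemma}\label{l:psh}
The function $\sR:\mathcal P\to[-\infty,\infty)$ is plurisubharmonic.
\end{Lemma}
\begin{proof}
Let $\sR(P)<s$. Choose $\rho$ admissible for $s$ and for all symbols near $P$. By \eqref{e:hom}, $\Gamma_0^\rho$ can be replaced by a chain on which $\Re F_P<s$. By compactness, the same chain serves for nearby symbols. So $\sR$ is upper semicontinuous.

Let $\gamma$ be a holomorphic map from a neighborhood of the closed unit disc into $\mathcal P$, and let $f$ be a polynomial on $X$. The integral $J_f(t;P)$ is holomorphic in $P$ and bounded by $C\rme^{bt}$ for $t\geq1$, locally uniformly. So the functions $t^{-1}\log|J_f(t;\gamma(\zeta))|$ are subharmonic in $\zeta$ and uniformly bounded above. Take a sequence of times that realizes the upper limit at $\zeta=0$. Fatou's lemma and Corollary \ref{c:levels} give
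\[
\gr\big(J_f(\cdot\,;\gamma(0))\big)\leq\frac1{2\pi}\int_0^{2\pi}\sR\big(\gamma(\rme^{\rmi\theta})\big)\,\rmd\theta .
\]
The supremum of the left side over $f$ is $\sR(\gamma(0))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:2}]
We first show that $\sR(P)>-\infty$. The symbol $P_1=-(-\nu\cdot\nu)^m\,\mathrm{id}$ has $G(t,0)=Ct^{-n/2m}\,\mathrm{id}$ with $C>0$, so $\sR(P_1)\geq0$. The function $u(\zeta)=\sR(P+\zeta(P_1-P))$ is subharmonic on a convex domain containing $0$ and $1$, and is not identically $-\infty$. For small $r>0$, the maximum $\mu(r)=\max_{|\zeta|\leq r}u$ is therefore finite and convex in $\log r$. In particular $\mu(r)\geq-C|\log r|$. It is also semialgebraic by Lemma \ref{l:semi}, so if it were unbounded as $r\to0$, it would diverge like a negative power of $r$. Hence $\mu$ is bounded. By upper semicontinuity, $u(0)=\lim_{r\to0}\mu(r)$ is finite.

Next, suppose that $\sR$ is not lower semicontinuous at $P$. Then $P$ lies in the closure of the semialgebraic set $\mathcal A=\{\sR<\sR(P)-\eps\}$ for some $\eps>0$. The curve selection lemma \cite[Prop.~8.1.13]{BCR} gives a real analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=P$ and $\gamma(r)\in\mathcal A$ for $r>0$. Its power series extends $\gamma$ to a holomorphic map from a small disc into $\mathcal P$, and $u=\sR\circ\gamma$ is subharmonic. A segment in the plane is not thin at its end point \cite[Thm.~3.8.3]{Ran}, which means that
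\[
u(0)=\limsup_{r\downarrow0}u(r)\leq\sR(P)-\eps .
\]
This contradicts $u(0)=\sR(P)$. Together with Lemmas \ref{l:semi} and \ref{l:psh}, we have proved (i) and (iii).

For (ii), both upper limits are at most $\sR(P)$, since $\sigma\leq\sR$ and $\sR$ is continuous. By Lemma \ref{l:gen}, there are nonzero real matrices $B_j\to0$ such that $P+B_j$ is transversal. For these, $\sigma(P+B_j)=\sR(P+B_j)\to\sR(P)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:spread}]
Each $P_c$ is transversal by Lemma \ref{l:gen}, so Proposition \ref{p:rate} and Theorems \ref{t:1} and \ref{t:2} give everything except boundedness. Shifting the Fourier contour by $-x/|x|$ gives $|G(t,x)|\leq C\rme^{b't-|x|}$ for some $b'$ and all $t\geq1$. Hence $\sigma(P_c)\leq b'-|c|$.
\end{proof}

\section{Double roots and examples}\label{s:6}

A \emph{double root} of $P$ is a solution $(\lambda,\nu)\in\C^{1+n}$ of $D=0$, $\nabla_\nu D=0$. In practice one lists the double roots and asks which of them pinch the contour. We examine both steps.

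\subsection{Double roots in generic frames}

\begin{Proposition}[Generic frames]\label{p:frames}
Let $P\in\mathcal P$ be regular. For all $c$ outside a proper algebraic subset of $\R^n$, there is a double root $(\lambda,\nu)$ of $P_c$ with $\sigma(P_c)=\Re\lambda$.
\end{Proposition}
\begin{proof}
Under the substitution $\lambda\mapsto\lambda+c\cdot\nu$, the double roots of $P_c$ correspond to the critical points of $F=\lambda+c\cdot\nu$ on the smooth hypersurface $Z$. Let $\Lambda_c$ be the finite set of critical values. We show that, for generic $c$, the map $F:Y\to\C$ is locally trivial outside $\Lambda_c$. This suffices: $\sigma(P_c)$ is finite by Theorems \ref{t:1} and \ref{t:2}, and Propositions \ref{p:rate} and \ref{p:unif}(i), with $s_0<\sigma(P_c)$, then place it in $\Re\Lambda_c$.

The argument is the usual one for Lefschetz pencils. Extend $\{Y,Z\}$ to an algebraic Whitney stratification of $\mathbb{CP}^{n+1}$ by adding strata in the hyperplane at infinity $H_\infty$. By Bertini's theorem, for $c$ outside a proper algebraic set the hyperplane $\{\lambda+c\cdot\nu=0\}$ of $H_\infty$ is transversal in $H_\infty$ to these strata. For $z\notin\Lambda_c$, the projective closure $H_z$ of $\{F=z\}$ is then transversal to all strata. The stratification therefore pulls back to a Whitney stratification of $\{(z,p):z\notin\Lambda_c,\ p\in H_z\}$. The projection to $z$ is proper, and is a submersion on each stratum. By Thom's first isotopy lemma \cite[Part~I, \S1.5]{GM}, it is locally trivial in a way that preserves strata. On the preimage of $Y$, this projection is $F$.
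\end{proof}

The exceptional frames do occur, even for scalar equations in the plane.

\begin{Example}[Absolute instability without double roots]\label{ex:inf}
For $n=2$ and $\mu\in\R$, consider
\[
u_t=-\Delta^2u+\partial_{x_1}u+\rmi\,\partial_{x_2}u+\mu u .
\]
In the coordinates $\xi=\nu_1+\rmi\nu_2$, $\zeta=\nu_1-\rmi\nu_2$, the symbol is $P=-\xi^2\zeta^2+\xi+\mu$, a relative of Broughton's polynomial \cite{Bro}. The derivatives $1-2\xi\zeta^2$ and $-2\xi^2\zeta$ have no common zero, so there are no double roots. On $\rmi\R^2$ we have $\xi=\rmi r\rme^{\rmi\theta}$ and $\xi\zeta=-r^2$. The angular mean of $\rme^{t\xi}$ is $1$, so
\[
G(t,0)=\frac{\rme^{\mu t}}{2\pi}\int_0^\infty\rme^{-tr^4}r\,\rmd r=\frac{\rme^{\mu t}}{8\sqrt{\pi t}},
\]
and $\sigma\geq\mu$. Now apply $(\xi,\zeta)\mapsto(\eps\xi,\zeta/\eps)$, $0<\eps<1$, to the part $r\leq1$ of the contour. Join it to the rest by the intermediate scalings at $r=1$. The resulting contour has height at most $\mu+\eps$. Hence $\sigma=\sR=\mu$, with minimizing contours that escape to infinity. For $\mu>0$, the equation is absolutely unstable.
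\end{Example}

\subsection{Pinching without growth}

By Lemma \ref{l:gen} and Theorem \ref{t:1}, $\sigma=\sF$ for all scalar equations, and for generic systems when $n\leq2$. This restriction on the dimension is sharp.

\begin{Theorem}[Robust failure of the pinching criterion]\label{t:3}
For every $n\geq3$, and $N=2$, $m=1$, there is a nonempty open subset of $\mathcal P$ on which $\sigma<0<\sF$.
\end{Theorem}

\begin{Remark}
The mechanism is Huygens' principle. A conical crossing of two eigenvalues traps the Fourier--Laplace contour, but contributes nothing to integrals with a simple pole on $Z$. Lacunas of this kind are classical for hyperbolic equations \cite{ABG}, and are known to lower the growth of coefficients of generating functions \cite{BMP2}. What matters here is that the crossing, and the gap it creates, survive all small perturbations of the system.
\end{Remark}

\begin{proof}
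With the Pauli matrices $\tau_1,\tau_2,\tau_3$, let
\[
P(\nu)=(\nu\cdot\nu)\,\mathrm{id}+\nu_1\tau_1+\nu_2\tau_2+\nu_3\tau_3 .
\]
The matrices $\mathrm{id},\tau_1,\tau_2,\tau_3$ span $\C^{2\times2}$, so $M$ is a submersion and $P$ is transversal. In the two calculations below, the variables $x_4,\ldots,x_n$ only contribute a heat kernel as a factor. This does not change exponential rates, so we take $n=3$.

First,
\[
\rme^{tP(\rmi k)}=\rme^{-t|k|^2}\big(\partial_t+\rmi k\cdot\tau\big)\frac{\sin t|k|}{|k|}.
\]
The inverse Fourier transform of $\sin(t|k|)/|k|$ is the uniform measure of mass $t$ on the sphere $|y|=t$. Thus $G(t,x)$ is an average over this sphere of the heat kernel at $x-y$ and its gradient, with coefficients that are polynomially bounded in $t$. For $|x|\leq1$, this gives $|G(t,x)|\leq Ct^C\rme^{-t/4}$. By Theorem \ref{t:1}, $\sR(P)=\sigma(P)\leq-1/4$.

Second, $D(\lambda,\rmi k)=(\lambda+|k|^2)^2+|k|^2$, and the residue theorem gives
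\[
I_{1/D^2}(t)=\frac1{4\pi^2}\int_0^\infty\rme^{-tr^2}\,\frac{\sin tr-tr\cos tr}{r}\,\rmd r=\frac1{8\pi}\operatorname{erf}\Big(\frac{\sqrt t}2\Big)-\frac{\sqrt{\pi t}}{8\pi^2}\,\rme^{-t/4}\ \longrightarrow\ \frac1{8\pi}.
\]
The doubled system $P\oplus P$ has dispersion relation $D^2$. By \eqref{e:sR}, $\sR(P\oplus P)\geq0$.

Adding a real multiple of the identity to a symbol shifts all rates and levels by that number. Apply Theorem \ref{t:2}(i) with $N=2$ and with $N=4$. All $P'$ near $P+\frac18$ then satisfy $\sR(P')<0<\sR(P'\oplus P')$. Doubling changes neither $Y$ nor $\mathcal C$, and therefore
\[
\sigma(P')\leq\sR(P')<0<\sR(P'\oplus P')\leq\sF(P'\oplus P')=\sF(P').\qedhere
\]
\end{proof}

\section{Summary and outlook}\label{s:7}

For strongly parabolic systems with constant coefficients, the Rayleigh level gives the robust pointwise growth rate in any dimension. It is the actual rate for transversal systems. Unlike the actual rate, it is continuous in all coefficients. Unlike the Fourier--Laplace level, it is generically sharp in every dimension.

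Several questions remain. For a system that is not transversal we determine only the upper limit of nearby rates, which can exceed the rate itself. This matters when symmetries enforce degenerate crossings. The algorithm of \S\ref{s:5} rests on quantifier elimination and is not meant for large systems. Since \eqref{e:hom} asks at which height a single homology class dies, numerical methods from persistent homology may offer a practical version, and Proposition \ref{p:frames} supplies finitely many candidates for regular symbols in generic frames. Finally, \eqref{e:minimax} has natural analogues for nonlocal equations and, with Bloch operators in place of $P(\nu)$, for periodic coefficients. Our proofs use the algebraic nature of the symbol, notably the finiteness of $\Lambda$, and do not cover these cases.

\end{document}
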